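# Updates in Answer Set Programming: The Limits of Condensing without New Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Osorio and Cuevas used the logic $\mathbf{N_2}$ to express one update by causal rejection without auxiliary atoms. A *condensation* does the same for a whole sequence of updates: it produces one theory, over the same atoms, whose answer sets are the models of the sequence. We study condensations for the dynamic stable and the refined dynamic stable semantics, which earlier constructions do not cover.

For programs with variables we prove that no condensation exists, even if the result may be any first-order sentence. For propositional programs, a condensation computable in polynomial time implies $\mathrm{W[SAT]}=\mathrm{W[P]}$. For the refined semantics, a condensation of polynomial size satisfying the postulates BK-2 and BK-3 exists if and only if $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$. With no complexity assumption, modular condensations into programs with nested bodies and literal heads have worst-case size at least $2^{N^{\delta}}$ for some $\delta>0$ and infinitely many input sizes $N$.

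In contrast, if answer sets may record false atoms by strong negation, the refined semantics is captured by a binary update operator whose results have linear size.

## 1 Introduction

Answer set programming has a monotonic foundation in $\mathbf{N_2}$, the logic of here-and-there with strong negation. Answer sets are certain minimal models of this logic (Pearce 1997), and equivalence in it is strong equivalence of programs (Lifschitz et al. 2001). It is therefore natural to ask whether the *change* of a program can also be described inside $\mathbf{N_2}$.

An agent that receives new rules over time holds a sequence of programs. Under the causal rejection principle, a rule of the sequence stays in force until a more recent applicable rule contradicts it. The principle has four standard realizations:

- justified updates (Leite and Pereira 1998);
- update answer sets (Eiter et al. 2002);
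- dynamic stable models (Alferes et al. 2000);
- refined dynamic stable models (Alferes et al. 2005).

Only the last of these is immune to tautological and cyclic updates.

Osorio and Cuevas (2007) showed that the update answer sets of two programs can be defined without the auxiliary atoms of the original construction. They also restated the AGM postulates in $\mathbf{N_2}$, including Weak Independence of Syntax (WIS). Their paper ends with a cyclic update that their operators mishandle, and with a call to examine other semantics.

Slota and Leite (2013; 2017) treated the general version, the *state condensing problem*. It asks for a single program over the original alphabet that has the models of a given sequence and can replace it under further updates. They solved it, using nested programs, for justified updates and update answer sets. Their solution does not cover the dynamic stable or the refined semantics, and we know of no later one that does.

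We show that there is an obstacle in these two cases, and we locate it. The minimality test for an answer set inspects only subsets of the *true* atoms. These two semantics also demand a non-circular derivation for every atom that an update makes *false*. Our results are as follows.

1. For programs with variables, condensing is impossible. An update of two facts by four rules already has no first-order condensation (Theorem 1).
2. For propositional programs, condensing in polynomial time collapses $\mathrm{W[P]}$ to $\mathrm{W[SAT]}$. No postulate is assumed and the result may be any theory (Theorem 2).
3. Under the postulates BK-2 and BK-3 of Osorio and Cuevas, the refined semantics can be condensed in polynomial size exactly when $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$ (Theorem 3). For modular condensations into their class of augmented programs, we prove an unconditional lower bound $2^{N^\delta}$ (Theorem 4).
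4. If a false atom $a$ may appear in the answer set as ${\sim}a$, linear size suffices for the refined semantics (Theorem 6). The operator that achieves this is a variant of theirs. On sequences of extended programs it satisfies WIS with no restriction on tautologies (Theorem 7).

The negative results hold for every semantics that updates sets of facts by justified revision, in the sense of Section 3.

Questions about the size of a revised knowledge base go back to Cadoli et al. (1999). Lifschitz and Razborov (2006) used the hypothesis $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$ to separate programs from classical formulas, and Theorem 3 follows their method. The new difficulty is that our target theories are read under the answer set semantics, so they can perform recursion themselves.

Section 2 gives the background and Section 3 the properties we use. Section 4 proves the negative results, Section 5 presents the operator, and Section 6 concludes. Two proofs are deferred to the appendices.

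## 2 Background

### 2.1 The Logic $\mathbf{N_2}$ and Answer Sets

Let $\mathcal A$ be a finite nonempty set of atoms. A *literal* is an atom $a$ or its strong negation ${\sim}a$, and ${\sim}L$ is the complement of the literal $L$. Formulas are built from literals and $\bot$ with $\wedge,\vee,\to$. We write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$. A *theory* is a finite set of formulas, identified with their conjunction.

An *interpretation* is a pair $(X,M)$, where $X\subseteq M$ and $M$ is a consistent set of literals. We write $M\models\varphi$ for classical truth, treating the literals as variables and $M$ as the set of true ones. The relation $(X,M)\models\varphi$ is defined as follows.

- $(X,M)\models L$ iff $L\in X$.
- The clauses for $\bot,\wedge,\vee$ are the usual ones.
- $(X,M)\models\varphi\to\psi$ iff $M\models\varphi\to\psi$, and $(X,M)\models\varphi$ implies $(X,M)\models\psi$.

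It follows that $(X,M)\models\varphi$ implies $M\models\varphi$, and that $(X,M)\models\neg\varphi$ iff $M\not\models\varphi$. The symbols $\vdash_{N_2}$ and $\equiv_{N_2}$ denote consequence and equivalence for these interpretations. A set $M$ is an *answer set* of a theory $T$ if $M\models T$ and there is no $X\subsetneq M$ with $(X,M)\models T$.

We use a standard translation into classical logic (Pearce et al. 2001; Ferraris et al. 2011). It sends each literal $L$ to a copy $L^h$, commutes with $\bot,\wedge,\vee$ and with quantifiers, leaves equalities unchanged, and has
$$(\varphi\to\psi)^h=(\varphi^h\to\psi^h)\wedge(\varphi\to\psi).$$
Then $(X,M)\models\varphi$ iff $\varphi^h$ is true when $L^h$ is read as $L\in X$ and $L$ as $L\in M$.

The *size* $|\varphi|$ is the number of symbol occurrences, with no sharing of subformulas. We have $|\varphi^h|=O(|\varphi|^2)$.

### 2.2 General Notation

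A rule $H\leftarrow B$ is the formula $B\to H$. It *fires* in $M$ if $M\models B$. A set of literals is identified with the corresponding set of facts. We use the following classes of programs.

- In an *augmented program*, each head is a literal or $\bot$, and each body is built from literals, $\top$ and $\bot$ with $\wedge,\vee,\neg$. Rules with head $\bot$ are *constraints*.
- An *extended program* is an augmented program whose bodies are conjunctions of formulas $L$ and $\neg L$.
- In a *generalized program*, each head is $a$ or $\neg a$ for an atom $a$, and each body is a conjunction of such formulas. The program is *definite* if $\neg$ does not occur.
- In a *disjunctive program*, heads are disjunctions and bodies are conjunctions of formulas $L$ and $\neg L$.

For fixed $M$, the truth at $(X,M)$ of a body of an augmented program is monotone in $X$. If $M$ satisfies an augmented program, then $(X,M)$ fails to satisfy it iff some rule has its body true at $(X,M)$ and its head in $M\setminus X$.

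For $X\subseteq M$ we use the test program of Lifschitz et al. (2001):
$$V_{X,M}=X\cup\{y\leftarrow y' : y,y'\in M\setminus X\}.$$
We have $(Y,M)\models V_{X,M}$ iff $Y=X$ or $Y=M$.

### 2.3 Update Sequences

Let $\mathbf P=(P_1,\dots,P_n)$ be a sequence of generalized programs over $\mathcal A$. We write $\|\mathbf P\|$ for its total size plus $|\mathcal A|$, and $(\mathbf P,U)$ for its extension by a program $U$. A *semantics* assigns to each such sequence a collection of subsets of $\mathcal A$, called its *models*.

For $J\subseteq\mathcal A$ let $J^*=J\cup\{\neg a : a\in\mathcal A\setminus J\}$. To *derive* with generalized rules means to apply them by forward chaining, treating each $\neg a$ as a symbol of its own. The heads $a$ and $\neg a$ are *opposite*.

**Definition 1** (Alferes et al. 2000; 2005). Fix $J\subseteq\mathcal A$.

- A rule of $P_i$ is *rejected* if, for some $j\ge i$, a rule of $P_j$ with the opposite head fires in $J$.
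- The formula $\neg a$ is a *default* if no rule of $\mathbf P$ with head $a$ fires in $J$.

The set $J$ is a *refined dynamic stable model*, or *RD-model*, of $\mathbf P$ if $J^*$ is exactly the set derivable from the defaults by the rules that are not rejected. Replacing $j\ge i$ by $j>i$ gives the *dynamic stable models*, or *DS-models*.

### 2.4 Results from Logic and Complexity

We rely on three known results.

**(A)** A set of finite words definable in monadic second-order logic, using the order of positions and their letters, is regular (Büchi 1960).

**(B)** Deciding whether a monotone circuit accepts an input with exactly $k$ ones, with parameter $k$, is $\mathrm{W[P]}$-complete (Abrahamson et al. 1995; Flum and Grohe 2006). The same problem for arbitrary Boolean formulas defines the class $\mathrm{W[SAT]}\subseteq\mathrm{W[P]}$.

**(C)** For some $\varepsilon>0$ and infinitely many $m$, there is a monotone function of $m$ variables that has a monotone circuit of size $m^{O(1)}$ and no monotone formula of size below $2^{m^\varepsilon}$. This follows from the depth bound of Raz and McKenzie (1999) and the balancing of monotone formulas (Wegener 1983).

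Recall also that $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$ holds iff every Boolean circuit has an equivalent formula of polynomially related size. Both this inclusion and the equality $\mathrm{W[SAT]}=\mathrm{W[P]}$ are generally believed to fail.

## 3 Properties

Our negative results use a single property of a semantics. It prescribes how a set of facts responds to updates.

**Justified revision (JR).**

(a) Every model of a sequence satisfies its last program.

(b) Let $F\subseteq\mathcal A$ and $J\models U_1\cup\dots\cup U_n$. Then $J$ is a model of $(F,U_1,\dots,U_n)$ iff every member of $J^*$ is derivable from $J^*\cap F^*$ by the rules of $U_1\cup\dots\cup U_n$.

In words, whatever has changed must be derived from what has not changed. For $n=1$, JR says that the models of $(F,U)$ are the justified revisions of the database $F$ in the sense of Marek and Truszczyński (1998).

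**Example 1.** Let $F=\{a,b\}$ and let $U$ consist of $\neg a\leftarrow\neg b$ and $\neg b\leftarrow\neg a$. Under JR the only model is $\{a,b\}$. The justified update semantics also accepts $\emptyset$, in which each deletion is the only reason for the other.

**Lemma 1.** The RD and DS semantics satisfy JR.

*Proof.* (a) Under DS no rule of the last program is rejected, so $J^*$ is closed under that program. Under RD, suppose that a rule of the last program fires and its head is opposite to some $L\in J^*$. Then all rules with head $L$ are rejected and $L$ is not a default. So $L$ is not derivable and $J$ is not a model.

(b) The following argument applies to both semantics. Every firing rule of a program $U_i$ has its head in $J^*$. Hence no such rule is rejected, and no fact in $F\cap J$ is rejected. For $a\notin J$, the formula $\neg a$ is a default iff $a\notin F$.

Let $E$ consist of the defaults and the facts of $F$ that are not rejected. We have shown that $E\cap J^*=J^*\cap F^*$. Also, a derivation by the rules of the $U_i$ that starts inside $J^*$ uses only firing rules and stays inside $J^*$.

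If $J$ is a model, then $E\subseteq J^*$. So $E=J^*\cap F^*$, and $J^*$ is derivable from this set.

Conversely, suppose that $J^*$ is derivable from $J^*\cap F^*$. Then each member of $J^*\setminus F^*$ is the head of a firing rule of some $U_i$. Thus the facts in $F\setminus J$ are rejected, and $\neg a$ is not a default for any $a\in J$. Again $E=J^*\cap F^*$, and $J$ is a model. ∎

The well-supported semantics (Banti et al. 2005) and its extension to both negations (Slota et al. 2014) agree with RD on generalized programs. They therefore satisfy JR as well.

**Definition 2.** A *condensation* for a semantics is a map $C$ that assigns, to each $\mathcal A$ and each sequence $\mathbf P$ of generalized programs over $\mathcal A$, a theory $C(\mathbf P)$ over $\mathcal A$ whose answer sets are exactly the models of $\mathbf P$. It has *polynomial size* if $|C(\mathbf P)|$ is bounded by a polynomial in $\|\mathbf P\|$.

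Every solution of the state condensing problem gives a condensation. The definition requires nothing about further updates, so lower bounds for condensations apply to all such solutions.

Some of our results assume additional properties.

**BK-2:** $C(\mathbf P,U)\vdash_{N_2}U$.

**BK-3:** $C(\mathbf P)\cup U\vdash_{N_2}C(\mathbf P,U)$.

**Modularity:** if $V$ is a definite program and no atom of $V$ occurs negated in a head of $\mathbf P$, then the answer sets of $C(\mathbf P)\cup V$ are the models of $(\mathbf P,V)$.

The first two hold whenever $C$ is obtained by iterating an operator that satisfies the postulates of the same names in Osorio and Cuevas (2007). Modularity says that definite rules about atoms that were never retracted can simply be added.

For justified updates, a condensation is obtained by guarding each rule with the negated bodies of the later rules that oppose it. This takes quadratic size and has all three properties. Under JR the situation is different.

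## 4 Condensing with the Same Answer Sets

Throughout this section we fix a semantics that satisfies JR.

### 4.1 Programs with Variables

In this subsection rules may contain variables, constants and inequalities. A *universe* is a finite set of constants that includes those in use. Programs and first-order sentences are grounded over a universe in the usual way. Quantifiers become finite conjunctions and disjunctions, and equality is identity of constants. Models and answer sets over the universe are those of the groundings.

**Example 2.** Let $c,d$ be constants. Let $P$ consist of the facts $s(x,y)$ and $g(x,y)$, and let $U$ be:
$$
\begin{aligned}
\neg s(x,y)&\leftarrow s(x,z),\ y\ne z. &&(1)\\
\neg g(x,y)&\leftarrow s(c,x),\ s(d,y). &&(2)\\
\neg g(x,y)&\leftarrow \neg g(u,v),\ s(u,x),\ s(v,y),\ u\ne c,\ v\ne d. &&(3)\\
\neg g(x,y)&\leftarrow \neg g(c,d). &&(4)
\end{aligned}
$$

**Theorem 1.** Under any semantics satisfying JR, no first-order sentence over $s,g,c,d$ has, over every universe, the models of $(P,U)$ as its answer sets.

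*Proof.* For a permutation $\pi$ of the universe, let $J_\pi$ be the set of all atoms $s(x,\pi x)$. Let $p$ and $q$ be the lengths of the cycles of $\pi$ through $c$ and $d$. We first show that $J_\pi$ is a model of $(P,U)$ iff $p=q$.

The grounding of $P$ is the set of all atoms, and $J_\pi\models U$. By JR, $J_\pi$ is a model iff $\neg a$ is derivable from $J_\pi$ by $U$ for every atom $a\notin J_\pi$. Rule (1) does this for the $s$-atoms. Rules (2) and (3) derive exactly the formulas
$$\neg g(\pi^ic,\pi^id),\qquad 1\le i\le\min(p,q).$$
These include $\neg g(c,d)$ iff $p=q$. In that case rule (4) derives all the remaining formulas. Otherwise rule (4) is never applicable and $\neg g(c,d)$ is not derived.

Now suppose that $T$ is a sentence as in the statement. A subset of $J_\pi$ is determined by the set $Z$ of first arguments of its atoms. Define two classical formulas.

- $T^\circ$ is $T$ with all $g$-atoms and all strongly negated atoms replaced by $\bot$.
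- $T(Z)$ is $T^h$ with each $s^h(t,t')$ replaced by $s(t,t')\wedge Z(t)$, and with both copies of all $g$-atoms and strongly negated atoms replaced by $\bot$.

Then $J_\pi$ is an answer set of $T$ iff the universe, with $s$ interpreted as the graph of $\pi$, satisfies the monadic second-order sentence
$$T^\circ\wedge\forall Z\,\big(\exists x\,\neg Z(x)\to\neg T(Z)\big).$$

Given a word $0^p1^q$ with $p,q\ge1$, take its positions as the universe. Let $c$ be the first position and $d$ the last. Let $\pi$ shift the positions of each of the two blocks cyclically. The elements $c,d$ and the graph of $\pi$ are first-order definable in the word, uniformly in $p$ and $q$. So is the property of having the form $0^p1^q$.

Substituting these definitions in the displayed sentence, we define $\{0^p1^p : p\ge1\}$ in monadic second-order logic. This language is not regular, which contradicts (A). ∎

### 4.2 Propositional Programs

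For propositional programs a condensation always exists, since the models can be listed. The question is its cost. We encode the evaluation of a circuit in atoms that are false in the model.

Let $\Gamma$ be a monotone circuit without constants. Let $I$ be its set of inputs, $G$ its set of binary gates, and $o\in G$ its output. We use the members of $I\cup G$ as atoms. For $X\subseteq I$, we write $\Gamma(X)$ for the output when exactly the inputs in $X$ are 1.

Put $\hat u=u$ for $u\in I$ and $\hat u=\neg u$ for $u\in G$. The program $R_\Gamma$ contains:

- the rule $\neg g\leftarrow\hat u,\hat v$ for each gate $g=u\wedge v$;
- the rules $\neg g\leftarrow\hat u$ and $\neg g\leftarrow\hat v$ for each gate $g=u\vee v$.

Starting from $X\subseteq I$, these rules derive $\neg g$ exactly when $g$ has value 1 on $X$.

Suppose that $I$ is partitioned into nonempty blocks $I_1,\dots,I_k$. A *selection* is a set consisting of one atom from each block. Let $\mathbf P_\Gamma=(I\cup G,\ U_\Gamma)$, where
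$$U_\Gamma=R_\Gamma\ \cup\ \{\neg g\leftarrow\neg o : g\in G\}\ \cup\ \{\neg y\leftarrow x : x\ne y\text{ in the same block}\}.$$
Its size is $O(|G|+\sum_i|I_i|^2)$.

**Lemma 2.** Let $S$ be a selection. Then $S$ is a model of $\mathbf P_\Gamma$ iff $\Gamma(S)=1$. The same holds for the sequence $(\mathbf P_\Gamma,S)$.

*Proof.* We have $S\models U_\Gamma\cup S$. By JR, in both cases $S$ is a model iff $S^*$ is derivable from $S$ by $U_\Gamma$. The last group of rules derives $\neg y$ for all $y\in I\setminus S$. If $\Gamma(S)=1$, then $R_\Gamma$ derives $\neg o$, and the second group derives every $\neg g$. If $\Gamma(S)=0$, the second group is never applicable and $\neg o$ is not derived. ∎

For a theory $T$, let $T^\circ$ now denote the classical formula obtained by replacing every literal outside $I$ by $\bot$.

**Lemma 3.** Suppose that the answer sets of $T$ are the models of $\mathbf P_\Gamma$. Then there is a Boolean formula $\Phi$ over $I$, of size $O(2^k|T|^2)$, that agrees with $\Gamma$ on all selections. It can be computed in time $2^k(|T|+|I|)^{O(1)}$.

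*Proof.* For $Z\subseteq\{1,\dots,k\}$ let $I_Z=\bigcup_{i\in Z}I_i$. Obtain $T_Z$ from $T^h$ as follows. Replace $x^h$ by $x$ for $x\in I_Z$. Replace every other copy $L^h$, and every literal outside $I$, by $\bot$.

A selection $S$ satisfies $T_Z$ iff $(S\cap I_Z,S)\models T$. The proper subsets of $S$ are exactly the sets $S\cap I_Z$ with $Z\ne\{1,\dots,k\}$. Hence $S$ is an answer set of $T$ iff it satisfies
$$\Phi=T^\circ\wedge\bigwedge_{Z\subsetneq\{1,\dots,k\}}\neg T_Z .$$
The claim now follows from Lemma 2. ∎

**Theorem 2.** Let $C$ be a condensation for a semantics satisfying JR.

(i) If $C$ is computable in polynomial time, then $\mathrm{W[SAT]}=\mathrm{W[P]}$.

(ii) If $C$ has polynomial size, then every Boolean circuit with $m$ inputs and $t$ gates has an equivalent formula of size $2^{O(\sqrt m)}\,t^{O(1)}$.

*Proof.* (i) Let $\Gamma_0$ be a monotone circuit with inputs $y_1,\dots,y_m$, and let $1\le k\le m$. Take blocks $I_i=\{x_{i,1},\dots,x_{i,m}\}$ for $i\le k$. Obtain $\Gamma$ from $\Gamma_0$ by computing $y_j$ as $x_{1,j}\vee\dots\vee x_{k,j}$.

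The circuit $\Gamma$ accepts a selection iff $\Gamma_0$ accepts an input with between 1 and $k$ ones. By monotonicity, this holds iff $\Gamma_0$ accepts an input with exactly $k$ ones.

Compute $T=C(\mathbf P_\Gamma)$ and the formula $\Phi$ of Lemma 3. Conjoin $\Phi$ with a formula saying that each block has exactly one true atom. The result has a model with exactly $k$ true variables iff $\Gamma$ accepts a selection. The reduction keeps the parameter and takes time $2^k|\Gamma_0|^{O(1)}$. By (B), $\mathrm{W[P]}\subseteq\mathrm{W[SAT]}$.

(ii) Let $k=\lceil\sqrt m\,\rceil$. Divide the inputs of the given circuit into at most $k$ nonempty groups of at most $k$ bits. For each group, take a block with one atom for each assignment to that group. Selections then correspond to assignments to all $m$ inputs.

On selections, each input and each negated input is a disjunction of atoms from one block. Pushing negations to the inputs, we obtain a monotone circuit $\Gamma$ with $O(t+m2^k)$ gates that computes the given function on selections.

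Both $\|\mathbf P_\Gamma\|$ and $|C(\mathbf P_\Gamma)|$ are at most $2^{O(k)}t^{O(1)}$, and so is the size of the formula $\Phi$ of Lemma 3. Replace each atom in $\Phi$ by the conjunction that describes its assignment. This gives the required formula. ∎

With BK-2 and BK-3 the minimality test can be bypassed altogether, and we obtain an exact criterion.

**Theorem 3.** If a semantics satisfying JR has a condensation of polynomial size that satisfies BK-2 and BK-3, then $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$. For the RD semantics the converse also holds.

*Proof.* Let $C$ satisfy BK-2 and BK-3, and let $T=C(\mathbf P_\Gamma)$. We claim that for every selection $S$,
$$S\models T\iff\Gamma(S)=1. \qquad(5)$$

If $\Gamma(S)=1$, then $S$ is an answer set of $T$ by Lemma 2, so $S\models T$.

Conversely, let $S\models T$. Then $S\models T\cup S$, so $S\models C(\mathbf P_\Gamma,S)$ by BK-3. By BK-2, $(X,S)\models C(\mathbf P_\Gamma,S)$ implies $S\subseteq X$. Thus $S$ is an answer set of $C(\mathbf P_\Gamma,S)$, and Lemma 2 gives $\Gamma(S)=1$.

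Now take any circuit with $m$ inputs and $t$ gates. Use a block $\{x,x'\}$ for each input $x$, where $x'$ stands for the negation of $x$. Pushing negations to the inputs gives a monotone circuit $\Gamma$ with $\|\mathbf P_\Gamma\|=O(m+t)$. By (5), replacing each $x'$ by $\neg x$ in $T^\circ$ gives a formula of size $O(|T|)$ equivalent to the circuit. This proves the first assertion.

The converse is proved in Appendix B. ∎

**Corollary 1.** Under JR, a condensation into disjunctive programs that satisfies BK-2 and BK-3 has size $2^{\Omega(\|\mathbf P\|)}$ on infinitely many sequences $\mathbf P$ of two programs.

*Proof.* Apply the preceding construction to a circuit of size $O(m)$ for the parity of $m$ bits. The resulting formula is a conjunction of clauses, one for each rule. Parity needs $2^{m-1}$ clauses. ∎

Augmented programs allow bodies of arbitrary depth. For them, modularity gives an unconditional bound.

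**Theorem 4.** There is $\delta>0$ with the following property. For every semantics satisfying JR and every modular condensation $C$ into augmented programs, $|C(\mathbf P)|\ge2^{\|\mathbf P\|^\delta}$ for infinitely many sequences $\mathbf P$ of two programs.

*Proof.* Let $\Gamma$ be a monotone circuit and let $z$ be a further atom. Put
$$\mathbf P=(G,\ R_\Gamma\cup\{z\leftarrow\neg o\}),\qquad T=C(\mathbf P),\qquad J=I\cup\{z\}.$$
For $X\subsetneq J$, the program $V_{X,J}$ is definite and none of its atoms occurs negated in a head of $\mathbf P$.

The set $J$ satisfies the last two programs of $(\mathbf P,V_{X,J})$, and $J^*\cap G^*=\emptyset$. By JR, $J$ is a model of this sequence iff those two programs derive all of $J^*$ from the empty set. There are three cases.

- If $z\in X$, no atom of $J\setminus X$ is derived.
- If $z\notin X$ and $\Gamma(X)=0$, only $X$ and the formulas $\neg g$ for gates of value 1 on $X$ are derived.
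- If $z\notin X$ and $\Gamma(X)=1$, we derive $\neg o$, then $z$, then all of $J$, and then every $\neg g$.

By modularity, $J$ is an answer set of $T\cup V_{X,J}$ exactly in the third case. That case occurs for $X=I$, so $J\models T$. By the property of $V_{X,J}$ in Section 2.2, it follows that for all $X\subsetneq J$,
$$(X,J)\not\models T\iff z\notin X\text{ and }\Gamma(X)=1. \qquad(6)$$

Let $X\subseteq I$, and suppose that a rule of $T$ fails at $(X,J)$. Its body is true there and its head lies in $J\setminus X$. If the head were an input, then $X\cup\{z\}$ would be a proper subset of $J$. By monotonicity of the body, the rule would also fail at $(X\cup\{z\},J)$, contrary to (6). So the head is $z$.

Let $\beta$ be the disjunction of the bodies of the rules of $T$ with head $z$. We have shown that, for $X\subseteq I$, $\Gamma(X)=1$ iff $(X,J)\models\beta$.

In $\beta$, replace each maximal subformula $\neg\varphi$ by its truth value in $J$. Then replace each remaining literal outside $I$ by $\bot$. The result is a monotone formula for $\Gamma$ of size $O(|T|)$. Since $\|\mathbf P\|=O(|I|+|G|)$, the theorem follows from (C). ∎

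Modular condensations into augmented programs do exist for RD (Appendix B), so Theorem 4 is not vacuous.

## 5 An Alternative Operator Based on Strong Negation

The results of Section 4 depend on false atoms being absent from the answer set. We now let the answer set record them. Reading default negation as strong negation together with an initial default has been proposed by Kahle (2021). A related change of polarity reduces revision programs to logic programs (Marek et al. 1999). We show that this reading makes it possible to maintain a whole refined sequence in linear size.

We first transfer the rejection rule of Definition 1 to extended programs.

**Definition 3.** Let $\mathbf P=(P_1,\dots,P_n)$ be a sequence of extended programs and $M$ a consistent set of literals.

- $M$ is *viable* if no constraint of $\mathbf P$ fires in $M$, and $M$ contains $H$ or ${\sim}H$ for the head $H$ of every other firing rule.
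- A set $X\subseteq M$ *yields* $L\in M$ if, for some $i$, a rule of $P_i$ with head $L$ has its body true at $(X,M)$, and no rule of $P_i\cup\dots\cup P_n$ with head ${\sim}L$ fires in $M$.
- $X$ is *closed* if it contains every literal that it yields.

The set $M$ is a *refined answer set* of $\mathbf P$ if it is viable and has no closed proper subset. We denote the collection of these sets by $\mathcal R(\mathbf P)$.

Here $\neg L$ in a body is only a test on $M$, as in Eiter et al. (2002). In this respect the definition differs from that of Slota et al. (2014).

**Lemma 4.** Let $M\in\mathcal R(\mathbf P)$. If a rule of $P_i$ with a literal head $H\notin M$ fires, then a rule of some $P_j$ with $j>i$ and head ${\sim}H$ fires. In particular, $M\models P_n$.

*Proof.* By viability, ${\sim}H\in M$. The set $M\setminus\{{\sim}H\}$ is not closed, so it yields ${\sim}H$ through a rule of some $P_j$. That rule fires, and Definition 3 forces $j>i$. ∎

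Let $\mathit{sup}(L,P)$ be the disjunction of the bodies of the rules of $P$ with head $L$, or $\bot$ if there is none. The program $P\oplus_3U$ of Osorio and Cuevas consists of $U$, the constraints of $P$, and the rule $L\leftarrow B\wedge\neg\mathit{sup}({\sim}L,U)$ for each rule $L\leftarrow B$ of $P$. We modify it as follows.

**Definition 4.** Let $P$ be an augmented program and $U$ an extended program. The program $P\oplus U$ consists of:

(i) the constraints of $P$ and $U$;

(ii) the rules of $P$ with a head $L$ such that neither $L$ nor ${\sim}L$ is a head in $U$;

(iii) for each literal $L$ such that $L$ or ${\sim}L$ is a head in $U$, the rule
$$L\leftarrow\Big(\big(\mathit{sup}(L,P)\vee\mathit{sup}(L,U)\big)\wedge\neg\mathit{sup}({\sim}L,U)\Big)\vee\big(\mathit{sup}(L,U)\wedge\neg L\big).$$

We write $K(\mathbf P)=(\cdots(\emptyset\oplus P_1)\oplus\cdots)\oplus P_n$.

For the literals covered by (ii), the body in (iii) would be equivalent to $\mathit{sup}(L,P)$. In proofs we may therefore use (iii) for all literals. The last disjunct in (iii) requires $L$ to hold without giving it any support. Unlike a constraint, this requirement can be lifted by a later update.

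**Example 3.** This is the cyclic update discussed by Osorio and Cuevas. Let $P$ consist of the facts $\mathit{stars}$ and ${\sim}\mathit{stars}$. Let $U$ consist of $\mathit{stars}\leftarrow\mathit{venus}$ and $\mathit{venus}\leftarrow\mathit{stars}$.

The program $P\oplus_3U$ has the unintended answer set $\{\mathit{stars},\mathit{venus}\}$. After simplifying the bodies, $\emptyset\oplus P$ is
$$\mathit{stars}\leftarrow\neg\mathit{stars},\qquad{\sim}\mathit{stars}\leftarrow\neg{\sim}\mathit{stars}.$$
It keeps the conflict and supports neither side. Accordingly, $K(P,U)$ has no answer set.

**Theorem 5.** Let $P$ be an augmented program, $U$ an extended program, and $\mathbf P$ a sequence of extended programs.

(i) $P\oplus U\equiv_{N_2}P\oplus_3U$. Hence $P\cup U\vdash_{N_2}P\oplus U\vdash_{N_2}U$.

(ii) $|P\oplus U|\le|P|+O(|U|)$. Hence the size of $K(\mathbf P)$ is linear in that of $\mathbf P$.

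(iii) The answer sets of $K(\mathbf P)$ are the refined answer sets of $\mathbf P$.

*Proof.* (i) The rule in Definition 4(iii) is equivalent to the three rules
$$
\begin{aligned}
L&\leftarrow\mathit{sup}(L,P)\wedge\neg\mathit{sup}({\sim}L,U),\\
L&\leftarrow\mathit{sup}(L,U)\wedge\neg\mathit{sup}({\sim}L,U),\\
L&\leftarrow\mathit{sup}(L,U)\wedge\neg L.
\end{aligned}
$$
The first is equivalent to the guarded rules for $L$ in $P\oplus_3U$. The other two follow from $U$.

Conversely, let $(X,M)$ satisfy the second and third rules for all $L$. By the third, $M\models\mathit{sup}(L,U)$ implies $L\in M$. Since $M$ is consistent, it cannot satisfy both $\mathit{sup}(L,U)$ and $\mathit{sup}({\sim}L,U)$. The second rule then gives $(X,M)\models L\leftarrow\mathit{sup}(L,U)$.

(ii) Each body of $P$ occurs once in $P\oplus U$, and each body of $U$ at most three times. The number of rules of type (iii) is at most twice the number of rules of $U$.

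(iii) Put $b_L=\mathit{sup}(L,K(\mathbf P))$. We claim that for every interpretation $(X,M)$:

(α) If $L\in M$, then $(X,M)\models b_L$ iff $X$ yields $L$.

(β) If $L\notin M$, then $M\models b_L$ iff some $P_i$ has a firing rule with head $L$ and no $P_j$ with $j>i$ has a firing rule with head ${\sim}L$.

Both claims hold for the empty sequence. Suppose that a program $U$ is appended. If $L\in M$, then $\neg L$ is false, and the new body has the truth value of
$$(b_L\vee\mathit{sup}(L,U))\wedge\neg\mathit{sup}({\sim}L,U).$$
This preserves (α). If $L\notin M$, the new body has in $M$ the truth value of
$$(b_L\wedge\neg\mathit{sup}({\sim}L,U))\vee\mathit{sup}(L,U).$$
This preserves (β).

Let $M$ be an answer set of $K(\mathbf P)$. No constraint fires in $M$. Suppose that $H,{\sim}H\notin M$ and that a rule with one of these heads fires. Applying (β) to the last program with such a rule shows that $M\not\models K(\mathbf P)$, a contradiction. So $M$ is viable. By (α) and minimality, it has no closed proper subset.

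Conversely, let $M\in\mathcal R(\mathbf P)$. By Lemma 4 and (β), $M\not\models b_L$ for all $L\notin M$. Hence $M\models K(\mathbf P)$, and minimality follows from (α). ∎

Thus the results of $\oplus$ and $\oplus_3$ on the same arguments are equivalent in $\mathbf{N_2}$. They differ in how they respond to the next update.

We return to generalized programs. For $J\subseteq\mathcal A$ let $J^\dagger=J\cup\{{\sim}a : a\in\mathcal A\setminus J\}$. Let $P^\dagger$ result from $P$ by replacing every $\neg a$ by ${\sim}a$, in heads and in bodies. Put
$$D=\{{\sim}a\leftarrow\neg a : a\in\mathcal A\},\qquad\mathbf P^\dagger=(D,P_1^\dagger,\dots,P_n^\dagger).$$

**Lemma 5.** $\mathcal R(\mathbf P^\dagger)=\{J^\dagger : J\text{ is an RD-model of }\mathbf P\}$.

*Proof.* Because of $D$, the viable sets are exactly the sets $J^\dagger$. Fix $M=J^\dagger$ and identify it with $J^*$.

The rule of $D$ for $a$ fires iff $a\notin J$. In that case it yields ${\sim}a$ iff $\neg a$ is a default. So $X\subseteq M$ yields $L\in M$ iff $L$ is a default or the head of a rule that is not rejected and whose body lies in $X$.

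If $J$ is an RD-model, every member of $M$ is derived by such steps. Hence $M$ has no closed proper subset.

Conversely, let $M\in\mathcal R(\mathbf P^\dagger)$. Each $a\in J$ is the head of a firing rule, so all defaults lie in $M$. By Lemma 4, every firing rule with its head outside $M$ is rejected. The set derived in Definition 1 is therefore a closed subset of $M$, so it equals $M$. ∎

**Theorem 6.** Let $\mathbf P$ be a sequence of generalized programs over $\mathcal A$, and let $K=K(\mathbf P^\dagger)$.

(i) $K$ is an augmented program over $\mathcal A$ of size $O(\|\mathbf P\|)$. Its answer sets are the sets $J^\dagger$ for the RD-models $J$ of $\mathbf P$.

(ii) The corresponding program for $(\mathbf P,U)$ is $K\oplus U^\dagger$.

(iii) If $V$ is definite and no atom of $V$ occurs negated in a head of $\mathbf P$, then $K\oplus V\equiv_{N_2}K\cup V$.

*Proof.* Part (i) follows from Theorem 5 and Lemma 5. Part (ii) holds by definition.

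For (iii), Theorem 5(i) lets us consider $K\oplus_3V$. Apart from trivial guards, it differs from $K\cup V$ only by the guard $\neg\mathit{sup}(a,V)$ on the rules for ${\sim}a$, where $a$ is a head in $V$.

Let $(X,M)\models V$ and suppose that this guard is false. Then $a\in M$, so ${\sim}a\notin M$. The only rule of $\mathbf P^\dagger$ with head ${\sim}a$ belongs to $D$ and does not fire. By (β), $M\not\models\mathit{sup}({\sim}a,K)$. The rules for ${\sim}a$ therefore hold with or without the guard. ∎

The construction also applies to programs with variables. Define $\mathit{sup}(L(\bar x),U)$ as the disjunction of the formulas $\exists\bar z\,(\bar x=\bar t\wedge B)$, taken over the rules $L(\bar t)\leftarrow B$ of $U$ with free variables $\bar z$. Each ground instance of this formula is equivalent to the corresponding disjunction for the ground program. We therefore obtain one first-order sentence whose answer sets, over every universe, are the sets $J^\dagger$ for the RD-models $J$. By Theorem 1, this is impossible in general for the sets $J$ themselves.

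Finally, we determine how far $\oplus$ is independent of syntax. Slota and Leite (2014) showed that invariance under strong equivalence of the *old* program is incompatible with support and fact update. For our operator, the right notion is equivalence in $\mathbf{N_2}$ taken one head at a time.

For a sequence $\mathbf P$ of extended programs and a literal $L$, let $K_L(\mathbf P)$ consist of:

- the constraints of $\mathbf P$;
- the constraint $\bot\leftarrow B\wedge\neg H\wedge\neg{\sim}H$ for every other rule $H\leftarrow B$ of $\mathbf P$;
- the rule $L\leftarrow\mathit{sup}(L,K(\mathbf P))\wedge\neg\neg L$.

**Theorem 7.** The following hold for extended programs over $\mathcal A$ and sequences of them.

(i) (WIS and its converse.) $U\equiv_{N_2}U'$ iff, for every $\mathbf P$, the programs $K(\mathbf P)\oplus U$ and $K(\mathbf P)\oplus U'$ have the same answer sets.

(ii) $\mathcal R(\mathbf P,\mathbf V)=\mathcal R(\mathbf Q,\mathbf V)$ for every sequence $\mathbf V$ iff $K_L(\mathbf P)\equiv_{N_2}K_L(\mathbf Q)$ for every literal $L$.

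*Proof.* See Appendix A. ∎

Equivalence under all further updates was studied for update answer sets and dynamic stable models by Eiter et al. (2005). Part (ii) is a logical characterization of it for refined answer sets.

## 6 Conclusions

Auxiliary atoms can be removed cheaply from causal rejection when deletions are allowed to justify one another. Once deletions must be derived without circularity, a single theory with the same answer sets need not exist for programs with variables. For propositional programs it exists, but it is subject to the lower bounds of Section 4. For the refined semantics, writing false atoms into the answer set by strong negation removes both obstacles.

Two questions remain. Theorem 2(ii) draws a weaker conclusion than Theorem 3, and we do not know whether a condensation of polynomial size implies $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$ without BK-2 and BK-3. Also, our negative results apply to the semantics of Slota et al. (2014), where both negations occur in heads, but our linear construction does not cover that case.

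## Appendix A: Analysis of Independence of Syntax

We prove Theorem 7.

**Part (i).** By Theorem 5, the answer sets of $K(\mathbf P)\oplus U$ form the collection $\mathcal R(\mathbf P,U)$. By Lemma 4 they all satisfy $U$. If $M\models U$, then no firing rule of $U$ has a head complementary to a member of $M$. Hence $M\in\mathcal R(\mathbf P,U)$ iff the following hold:

- $M\models U$;
- $M$ is viable for $\mathbf P$;
- no $X\subsetneq M$ is closed for $\mathbf P$ and satisfies $(X,M)\models U$.

These conditions depend on $U$ only through its $\mathbf{N_2}$-models. This proves WIS.

For the converse, let $\mathbf P$ consist of the single program $V_{X,M}$. The set $M$ is viable for it, and its closed subsets are $X$ and $M$. For $X=M$, we get $M\in\mathcal R(\mathbf P,U)$ iff $M\models U$. For $X\subsetneq M$, we get $M\in\mathcal R(\mathbf P,U)$ iff $M\models U$ and $(X,M)\not\models U$. These tests determine all $\mathbf{N_2}$-models of $U$.

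**Part (ii).** By (α), $(X,M)\models K_L(\mathbf P)$ iff $M$ is viable and, in case $L\in M\setminus X$, the set $X$ does not yield $L$. So the equivalences in the statement hold iff:

($*$) $\mathbf P$ and $\mathbf Q$ have the same viable sets, and for every viable $M$, every $L\in M$ and every $X\subseteq M\setminus\{L\}$, the set $X$ yields $L$ in $\mathbf P$ iff it does so in $\mathbf Q$.

Assume ($*$). A set is viable for $(\mathbf P,\mathbf V)$ iff it is viable for both parts. Moreover, $X$ yields $L$ in $(\mathbf P,\mathbf V)$ iff either it does so in $\mathbf V$, or it does so in $\mathbf P$ and no rule of $\mathbf V$ with head ${\sim}L$ fires. Whether $X$ is closed depends only on the literals outside $X$. Therefore $\mathcal R(\mathbf P,\mathbf V)=\mathcal R(\mathbf Q,\mathbf V)$.

Conversely, assume this equality for all $\mathbf V$. Appending the facts $M$ makes $M$ a refined answer set iff $M$ is viable. So $\mathbf P$ and $\mathbf Q$ have the same viable sets. For a viable $M$, a literal $L\in M$ and $X\subseteq M\setminus\{L\}$, put
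$$V_1=\{{\sim}y : y\in M\setminus\{L\}\},\qquad V_2=X\cup\{y\leftarrow L : y\in M\setminus\{L\}\}.$$

The set $M$ is viable for $(\mathbf P,V_1,V_2)$. In this sequence, a set $Y\subseteq M$ yields $y\ne L$ iff $y\in X$ or $L\in Y$. It yields $L$ iff it does so in $\mathbf P$.

If $X$ does not yield $L$ in $\mathbf P$, then $X$ is a closed proper subset of $M$. If it does, every closed set contains $X$, hence $L$ by monotonicity, and hence all of $M$. Thus $M\in\mathcal R(\mathbf P,V_1,V_2)$ iff $X$ yields $L$ in $\mathbf P$. The same holds for $\mathbf Q$, which proves ($*$). ∎

## Appendix B: Proof of the Converse in Theorem 3

Assume $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$. Whether $J$ is an RD-model of $\mathbf P$ can be decided in polynomial time. Fixing the input bits that describe $\mathbf P$, we obtain a classical formula $\varphi_{\mathbf P}$ over $\mathcal A$, of size polynomial in $\|\mathbf P\|$, whose models are the RD-models of $\mathbf P$. Let $Q_{\mathbf P}$ be the conjunction of all rules of $\mathbf P$, and put
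$$C(\mathbf P)=Q_{\mathbf P}\ \vee\ \Big(\neg\neg\varphi_{\mathbf P}\wedge\bigwedge_{a\in\mathcal A}(a\vee\neg a)\Big).$$

Strong negation does not occur here, so it suffices to consider interpretations made of atoms. The $\mathbf{N_2}$-models of $C(\mathbf P)$ are those of $Q_{\mathbf P}$, together with the pairs $(J,J)$ for the RD-models $J$.

*Answer sets.* If $J\not\models Q_{\mathbf P}$, then $J$ is an answer set of $C(\mathbf P)$ iff it is an RD-model. If $J\models Q_{\mathbf P}$, then $J$ is an answer set of $C(\mathbf P)$ iff it is an answer set of $Q_{\mathbf P}$. This means that $J^*$ is derivable from $\{\neg a : a\notin J\}$ by the rules of $\mathbf P$. By Lemma 1 with $F=\emptyset$, that holds iff $J$ is an RD-model. So $C$ is a condensation.

*BK-2.* Every model of $Q_{(\mathbf P,U)}$ satisfies $U$. By Lemma 1, so does every RD-model of $(\mathbf P,U)$.

*BK-3.* A model of $C(\mathbf P)\cup U$ either satisfies $Q_{(\mathbf P,U)}$, or is a pair $(J,J)$ where $J$ is an RD-model of $\mathbf P$ and $J\models U$. In the second case every firing rule of $U^\dagger$ has its head in $J^\dagger$. So whatever a subset of $J^\dagger$ yields in $\mathbf P^\dagger$, it still yields after $U^\dagger$ is appended. By Lemma 5, $J$ is an RD-model of $(\mathbf P,U)$. In both cases $C(\mathbf P,U)$ is satisfied. ∎

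**Existence of modular condensations.** For $X\subseteq J\subseteq\mathcal A$, let $\mathrm{cl}_J(X)$ be the least subset of $J^\dagger$ that contains $X$ and is closed for $\mathbf P^\dagger$. Let
$$\chi_J=\bigwedge_{a\in J}\neg\neg a\wedge\bigwedge_{a\in\mathcal A\setminus J}\neg a.$$
Let $C(\mathbf P)$ be the augmented program that contains, for each $J$:

- the constraint $\bot\leftarrow\chi_J$, if $\mathrm{cl}_J(J)\ne J^\dagger$;
- the rule $a\leftarrow\chi_J\wedge\bigwedge X$, for all $X\subseteq J$ and $a\in J\cap\mathrm{cl}_J(X)$.

Let $V$ be a definite program, possibly empty. Both the answer sets of $C(\mathbf P)\cup V$ and the RD-models of $(\mathbf P,V)$ satisfy $V$, so let $J\models V$. Let $X$ be the least subset of $J$ closed under $V$ and under the map $Y\mapsto J\cap\mathrm{cl}_J(Y)$.

The least subset of $J^\dagger$ closed for $(\mathbf P,V)^\dagger$ is $\mathrm{cl}_J(X)$. It equals $J^\dagger$ iff $X=J$ and $\mathrm{cl}_J(J)=J^\dagger$. This is exactly the condition for $J$ to be an answer set of $C(\mathbf P)\cup V$. By Lemma 5, $C$ is a modular condensation for RD.
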